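# Density of mild solutions in vector optimization. The limits in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mild solution of a vector optimization problem, in the sense of Heyde and Löhne, is a set of efficient solutions on which the lattice infimum is attained. In finite dimensions its values are dense among the minimal values whenever the upper image is closed. We determine how far this extends to Banach spaces ordered by closed convex pointed cones with nonempty interior. For every such cone in every infinite-dimensional Banach space, we construct a problem with closed upper image and a mild solution whose values are nowhere dense among the minimal values.

For problems with a compact feasible set and a level closed objective, we give a necessary and sufficient condition on the cone. Here density holds for all ordering cones with a bounded base if and only if the space is reflexive. It holds for all ice cream cones if and only if the space contains no copy of $\ell_1$.

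Problems of the latter kind have a smallest mild solution, up to closure, if the space is reflexive, if the cone has a bounded base, or if the space is separable and the cone is normal. This fails in $\ell_\infty$.

## 1 Introduction

In the approach of Heyde and Löhne [9], a vector optimization problem is solved by a set of efficient solutions on which an infimum in a complete lattice is attained; see also [8, 11]. If the set is not required to produce every minimal value, it is called a *mild solution*. Attainment of the infimum is meant to guarantee that the decision maker still sees a representative choice of outcomes.

Theorem 7.8 of [9] makes this guarantee precise. Let $\mathbb R^q$ be ordered by a closed convex pointed cone $C$ with nonempty interior, and let $f:A\to\mathbb R^q$. If the upper image $f[A]+C$ is closed, then every mild solution $\hat X$ satisfies
$$f[\hat X]\subseteq \operatorname{Min}f[A]\subseteq\operatorname{cl}f[\hat X].$$
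This applies in particular under the assumptions of the vectorial Weierstrass theorem [9, Theorem 6.2], namely that $A$ is compact and $f$ has closed level sets. The authors point out that the density theorem is their only result whose proof uses finite dimension.

We show that this restriction is necessary for every ordering cone. In an infinite-dimensional Banach space there is always a problem with closed upper image and a *nowhere dense* mild solution. Under the Weierstrass assumptions, however, the theorem does extend, for instance to the Lorentz cone in a Hilbert space. We characterize the cones for which it extends. The answer involves reflexivity and the containment of $\ell_1$.

The closest earlier work concerns strict minimality [2, 5, 6]. A value $y\in f[A]$ is strictly minimal if $y_n\in f[A]$ and $\operatorname{dist}(y-y_n,C)\to0$ imply $y_n\to y$. Such a value lies in $\operatorname{cl}f[\hat X]$ for every mild solution $\hat X$. Daniilidis, De Bernardi and Miglierina [6, Theorem 3.2] prove that the minimal points of a weakly compact convex set are strictly minimal if the cone has a bounded base. They also exhibit minimal points that are not strictly minimal for particular cones in $\ell_2$, $\ell_1$ and $c_0$. Their cones may have empty interior, while ours, as in [9], may not. Within this class we decide density for every cone, and our positive results assume neither convexity nor weak compactness of $f[A]$.

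Section 2 contains the setting and a first example, and Section 3 the main construction. Problems with closed upper image are treated in Section 4, and problems satisfying the Weierstrass assumptions in Section 5. Section 6 shows what can be retained when density fails.

## 2 Mild solutions in Banach spaces

Let $Y\ne\{0\}$ be a real Banach space with closed unit ball $B_Y$. An *ordering cone* is a closed convex pointed cone $C\subseteq Y$ with nonempty interior. We write $\le$ for the induced order. The cone is *normal* if order intervals are norm bounded. It has a *bounded base* if some $\beta\in Y^*$ satisfies $\beta(c)\ge\|c\|$ for all $c\in C$.

We fix $e$ with $e+B_Y\subseteq C$, so that $-\|y\|e\le y\le\|y\|e$ for all $y\in Y$. The upper closure $\operatorname{Cl}_+D:=\operatorname{cl}(D+C)$ of a set $D\subseteq Y$ is then described by
$$y\in\operatorname{Cl}_+D\iff\forall\varepsilon>0\ \exists d\in D:\ d\le y+\varepsilon e.\tag{1}$$
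The set
$$T:=\{t\in Y^*\mid t\ge0\text{ on }C,\ t(e)=1\}\subseteq B_{Y^*}$$
is convex and weak\* compact. We have $y\ge0$ if and only if $t(y)\ge0$ for all $t\in T$.

For a nonempty set $A$ we consider the problem
$$\text{Minimize } f:A\to Y\text{ with respect to }\le.\tag{2}$$
The set of minimal elements of $f[A]$ is denoted by $\operatorname{Min}f[A]$.

**Definition 2.1.** A set $\hat X\subseteq A$ is a *mild solution* of (2) if
$$f[\hat X]\subseteq\operatorname{Min}f[A]\qquad\text{and}\qquad\operatorname{Cl}_+f[\hat X]=\operatorname{Cl}_+f[A].$$
It is *dense* (*nowhere dense*) if $f[\hat X]$ is dense (nowhere dense) in $\operatorname{Min}f[A]$ with the relative norm topology.

Problem (2) is *closed* if $f[A]+C$ is closed. It is a *Weierstrass problem* if $A$ is a compact topological space and $f$ is *level closed*, that is, $\{x\in A\mid f(x)\le w\}$ is closed for all $w\in Y$.

For $Y=\mathbb R^q$ these are the mild solutions of [9, Definition 7.4], by Proposition 2.6 and Theorems 3.1 and 3.2 there.

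**Proposition 2.2.** *For a Weierstrass problem the following statements hold.*

*(i) For every $x\in A$ there is some $y\in\operatorname{Min}f[A]$ with $y\le f(x)$.*

*(ii) If $x$ is a cluster point of $(x_n)$ and $f(x_n)\le w+\varepsilon_ne$ with $\varepsilon_n\to0$, then $f(x)\le w$.*

*(iii) The problem is closed.*

*Proof.* Statement (i) is [9, Proposition 5.15], which is proved there for values in any partially ordered set. In (ii), level closedness gives $f(x)\le w+\varepsilon e$ for all $\varepsilon>0$, and $C$ is closed. Statement (iii) follows from (1), (ii) and compactness. □

Countably many objectives on a circle already behave quite differently from finitely many.

**Example 2.3.** Let $Y=\ell_\infty(\mathbb Q/\mathbb Z)$ with its natural cone, $e=(1,1,\dots)$ and $A=\mathbb R/\mathbb Z$. Let $f(x)_q\in[0,1)$ be the fractional part of $q-x$. Each component is lower semicontinuous, so this is a Weierstrass problem.

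For $0<h<1$, the coordinates of $f(x-h)-f(x)$ take exactly the two values $h$ and $h-1$. Hence all values of $f$ are minimal, and any two have distance at least $1/2$. Moreover, $f(x-h)\le f(x)+\varepsilon e$ if and only if $h\le\varepsilon$. By (1), the mild solutions are precisely the dense subsets of the circle. The cosets of $\mathbb Q/\mathbb Z$ are thus continuum many countable mild solutions whose images have mutual distances at least $1/2$.

The following notions describe how a minimal value can be approached from below.

**Definition 2.4.** Let $(c_n)$ be a sequence in $C$. A vector $d$ is an *asymptotic minorant* of $(c_n)$ if, for every $\varepsilon>0$, we have $d\le c_n+\varepsilon e$ for infinitely many $n$. The sequence is *inf-null* if every subsequence has infimum $0$, that is,
$$z\le c_n\text{ for infinitely many }n\quad\Longrightarrow\quad z\le0.$$

Every asymptotic minorant $d$ of an inf-null sequence satisfies $d\le0$. Being inf-null is preserved under passing to subsequences and under multiplication by a bounded sequence of positive numbers. The same holds for having no asymptotic minorant in $C\setminus\{0\}$.

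**Proposition 2.5.** *Consider a Weierstrass problem. Let $y\in\operatorname{Min}f[A]$ and $f(x_n)\le y+\varepsilon_ne$ with $\varepsilon_n\to0$. Then $c_n:=y+\varepsilon_ne-f(x_n)$ is inf-null.*

*Proof.* Let $z\le c_n$ for all $n$ in an infinite set $N$, and let $x$ be a cluster point of $(x_n)_{n\in N}$. Proposition 2.2 (ii) yields $f(x)\le y$ and $f(x)\le y-z$. By minimality $f(x)=y$, so $z\le0$. □

## 3 A construction on the Cantor set

In this section a single sequence in the cone is turned into a self-similar problem with a nowhere dense mild solution.

**Theorem 3.1.** *Let $(c_n)$ be a sequence in an ordering cone $C$ with $\inf_n\|c_n\|>0$ and without asymptotic minorants in $C\setminus\{0\}$. Then some closed problem has a nowhere dense mild solution. If $(c_n)$ is inf-null, the problem can be chosen as a Weierstrass problem on the Cantor set with a bounded objective.*

*Proof.* **Step 1. Incomparable vectors.** We may assume $\|c_n\|=3/4$. Let $\sigma_n\ge0$ be the largest number with $\sigma_ne\le c_n$. No positive multiple of $e$ is an asymptotic minorant, so $\sigma_n\to0$. After omitting finitely many terms we have $\sigma_n\|e\|\le1/8$. The vectors
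$$a_n:=c_n-\sigma_ne\in C\setminus\operatorname{int}C$$
are then nonzero, and hence are not asymptotic minorants. Thus there are $\eta_n>0$ such that, after passing to a subsequence,
$$a_n\not\le c_m+\eta_ne\qquad(m>n).\tag{3}$$

Choose $r_n>0$ with
$$r_1\le\tfrac18,\qquad 10r_1\|e\|\le\tfrac18,\qquad r_{n+1}\le r_n/3,\qquad 15r_n\le\eta_n,$$
and put $b_n:=10r_ne-a_n$. Then
$$\tfrac12\le\|b_n\|\le1,\qquad -c_n\le b_n\le10r_ne.\tag{4}$$
Set $a_\infty=b_\infty=0$ and $r_\infty=0$. We claim that
$$b_m\not\le b_n+5\max\{r_m,r_n\}\,e\qquad(m,n\in\mathbb N\cup\{\infty\},\ m\ne n).\tag{5}$$
If $m<n$, the excluded inequality would give $a_m\ge a_n+(5r_m-10r_n)e$ and hence $a_m\in\operatorname{int}C$. If $m>n$, it would give $a_n\le a_m+15r_ne$. This contradicts (3), because $a_m\le c_m$ for finite $m$ and $a_\infty\le c_{n+1}$.

**Step 2. The objective.** Let $A=\{0,1\}^{\mathbb N}$ and let $o$ be the zero sequence. Write $S_nx$ for the sequence consisting of $n-1$ zeros, a one, and then $x$. The sets $A_n:=S_nA$ and $A_\infty:=\{o\}$ partition $A$. By the contraction principle there is a unique bounded function $f:A\to Y$ with
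$$f(o)=0,\qquad f(S_nx)=b_n+r_nf(x).\tag{6}$$
It satisfies $\|f\|\le2$, so $\|f(x)-b_n\|\le2r_n$ on $A_n$. For finite $n$ we obtain
$$x\in A_n,\quad f(x')\le f(x)+r_ne\quad\Longrightarrow\quad x'\in A_n.\tag{7}$$
Indeed, if $x'\in A_m$, then $b_m\le b_n+(2r_m+3r_n)e$, and (5) forces $m=n$.

Let $\hat X$ be the set of sequences with infinitely many ones. If $x'$ agrees with $x$ up to and including the $k$-th one of $x$, then $\|f(x)-f(x')\|\le4\cdot8^{-k}$. Hence $f$ is continuous at every point of $\hat X$. The remaining points of $A$ have the form $S_{n_1}\cdots S_{n_k}o$, and we treat them by induction on $k$.

**Step 3. Every value of $f$ is minimal in $P:=\operatorname{Cl}_+f[A]$.** Let $w\in P$ and $w\le f(x)$.

Suppose first that $x=o$. By (1) there are $x_j\in A_{m_j}$ with $f(x_j)\le w+e/j$. Therefore
$$b_{m_j}\le w+(1/j+2r_{m_j})e.$$
If $m_j=\infty$ infinitely often, then $w\ge0$ and so $w=0$. Otherwise, $w\le0$ and (5) give $3r_{m_j}<1/j$ for large $j$, so $m_j\to\infty$. By (4), the vector $-w\in C$ is an asymptotic minorant of $(c_n)$. Again $w=0$.

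Now let $x=S_nx'$. By (1) and (7), $w\in\operatorname{Cl}_+f[A_n]=b_n+r_nP$. Thus
$$f(x)-w=r_n\big(f(x')-w'\big)\quad\text{for some }w'\in P\text{ with }w'\le f(x').$$
For $x\notin\hat X$, induction gives $w=f(x)$. For $x\in\hat X$ the reduction can be repeated indefinitely. Since $f\le2e$ and $P\subseteq-2e+C$, we get $0\le f(x)-w\le4\cdot8^{-k}e$ for all $k$. Hence $w=f(x)$.

**Step 4. Every $x\notin\hat X$ satisfies**
$$f(x)\in\operatorname{Cl}_+f[\hat X]\setminus\operatorname{cl}f[\hat X].\tag{8}$$
For finite $n$, the set $\hat X\cap A_n$ is nonempty, and on it $f\le12r_ne$ and $\|f\|\ge1/4$. This proves (8) for $x=o$.

We have $f[\hat X\cap A_n]=b_n+r_nf[\hat X]$. By (7), only points of $A_n$ have values within distance $r_n$ of $f(S_nx)$. Hence (8) passes from $x$ to $S_nx$.

It follows that $\operatorname{Cl}_+f[\hat X]=P$. By continuity, each $f(x)$ with $x\in\hat X$ is the limit of the values at the truncations of $x$. These values are minimal in $P$ and lie outside $\operatorname{cl}f[\hat X]$. Therefore $f[\hat X]$ is nowhere dense both in $\operatorname{Min}P$ and in $\operatorname{Min}f[A]=f[A]$.

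Minimizing the identity over $P$ is a closed problem, and $f[\hat X]$ is a nowhere dense mild solution of it. Likewise, $\hat X$ is a nowhere dense mild solution for $f:A\to Y$.

**Step 5. If $(c_n)$ is inf-null, then $f$ is level closed.** Let $x_j\to x$ and $f(x_j)\le w$. We have to show $f(x)\le w$. For $x\in\hat X$ this follows from continuity.

For $x=o$ we may assume $x_j\in A_{m_j}$ with finite $m_j\to\infty$. Then $-w\le c_{m_j}+2r_{m_j}e$, so $-w$ is an asymptotic minorant of an inf-null sequence. Hence $w\ge0=f(o)$.

Finally, the assertion passes from $x$ to $S_nx$ by (6), because $S_n$ is a homeomorphism onto the open set $A_n$. □

## 4 Density. Part I

We first consider arbitrary closed problems. The proof of the next theorem uses an exhaustion argument of the kind familiar from the ordering principle of Brézis and Browder [4].

**Theorem 4.1.** *For any ordering cone $C$ in a Banach space $Y$ the following are equivalent.*

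*(i) $Y$ is finite-dimensional.*

*(ii) Every mild solution of every closed problem is dense.*

*(iii) No closed problem has a nowhere dense mild solution.*

*Proof.* The implication (i) ⇒ (ii) is [9, Theorem 7.8], and (ii) ⇒ (iii) is clear. Assume (iii). Theorem 3.1 yields:

(a) Every sequence in $C$ that does not converge to $0$ has an asymptotic minorant in $C\setminus\{0\}$.

From this we deduce:

(b) Every increasing sequence $(d_k)$ in the order interval $[0,e]$ converges.

Otherwise there are $k_1<k_2<\cdots$ such that the vectors $v_i:=d_{k_{i+1}}-d_{k_i}\in C$ are bounded away from $0$. If $z\le v_i$ for infinitely many $i$, summation gives $mz\le e$ for all $m\in\mathbb N$, so $z\le0$. Thus $(v_i)$ is inf-null, contrary to (a).

Now let $(c_n)$ be any sequence in $C\cap B_Y$. For infinite $N\subseteq\mathbb N$ put
$$L(N):=\{d\in C\mid\forall\varepsilon>0:\ d\le c_n+\varepsilon e\text{ for all but finitely many }n\in N\}.$$
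This is a closed subset of $[0,e]$. We have $L(N)\subseteq L(N')$ whenever $N'\setminus N$ is finite.

Start with $N_0=\mathbb N$ and $d_0=0$. Given $d_k\in L(N_k)$, let
$$\rho_k:=\sup\big\{\min\{1,\|d-d_k\|\}\ \big|\ N\subseteq N_k\text{ infinite},\ d\in L(N),\ d\ge d_k\big\}.$$
Choose an infinite $N_{k+1}\subseteq N_k$ and $d_{k+1}\in L(N_{k+1})$ with $d_{k+1}\ge d_k$ and $\|d_{k+1}-d_k\|\ge\rho_k/2$. By (b), $(d_k)$ has a limit $d$. In particular $\rho_k\to0$.

Take an infinite set $N$ such that $N\setminus N_k$ is finite for every $k$. Then $d\in L(N)$. Hence there are numbers $\varepsilon_n\to0$ with
$$c_n':=c_n+\varepsilon_ne-d\in C\qquad(n\in N).$$
Suppose that $(c_n')_{n\in N}$ does not converge to $0$. By (a) it has an asymptotic minorant $v\in C\setminus\{0\}$. Then $d+v\in L(N')$ for some infinite $N'\subseteq N$. Using the sets $N'\cap N_k$, we obtain
$$\rho_k\ge\min\{1,\|d+v-d_k\|\}\to\min\{1,\|v\|\}>0,$$
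a contradiction.

Thus $c_n\to d$ along $N$. The set $C\cap B_Y$ is therefore compact. As it has nonempty interior, $Y$ is finite-dimensional. □

## 5 Density. Part II

For Weierstrass problems the answer depends on the cone.

**Definition 5.1.** An ordering cone has the *density property* if every mild solution of every Weierstrass problem is dense.

**Theorem 5.2.** *For an ordering cone $C$ the following are equivalent.*

*(i) Every inf-null sequence converges to $0$ in norm.*

*(ii) $C$ has the density property.*

*(iii) No Weierstrass problem on the Cantor set with a bounded objective has a nowhere dense mild solution.*

*Proof.* Assume (i), let $\hat X$ be a mild solution of a Weierstrass problem, and let $y\in\operatorname{Min}f[A]$. By (1) there are $x_n\in\hat X$ with $f(x_n)\le y+e/n$. Proposition 2.5 and (i) give $f(x_n)\to y$, which proves (ii). Clearly (ii) implies (iii). If (i) fails, Theorem 3.1 applies to a subsequence, and (iii) fails. □

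**Example 5.3.** In the Hilbert space $\mathbb R\times\ell_2$ consider the normal ordering cone $C=\{(s,h)\mid s\ge\|h^-\|\}$. Let $c_n=(0,u_n)$, where $u_n$ is the $n$-th unit vector. The inequality $(s,h)\le c_n$ means $-s\ge\|(h-u_n)^+\|$. If it holds infinitely often, then $-s\ge\|h^+\|$, that is, $(s,h)\le0$. Hence $(c_n)$ is inf-null, and the density property fails.

The next result is the source of density in reflexive spaces. Its proof uses Bourgain's device of placing a convex combination of slices inside an open set. A related link between order convergence and weak convergence, in certain ice cream spaces, is given in [3, Theorem 4.22].

**Proposition 5.4.** *If an inf-null sequence in an ordering cone converges weakly, then its limit is $0$.*

*Proof.* Suppose that $(c_n)$ is inf-null with weak limit $c\ne0$. Then $c\in C$, and since $C$ is pointed, the relatively weak\* open set $\{t\in T\mid t(c)>\eta\}$ is nonempty for some $\eta>0$. It is covered by the closed sets
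$$T_k:=\{t\in T\mid t(c_n)\ge\eta\text{ for all }n\ge k\}.$$
By Baire's theorem, some $T_k$ contains a nonempty relatively open subset $U$ of $T$. By the Krein–Milman theorem, $U$ contains a convex combination $\sum_{i=1}^m\lambda_it_i$ of extreme points of $T$.

Choquet's lemma [7] states that the open slices containing an extreme point of a compact convex set form a neighborhood base at that point. Since $t(e)=1$ on $T$, there are therefore $z_1,\dots,z_m\in Y$ such that
$$V_i:=\{t\in T\mid t(z_i)>0\}\ni t_i,\qquad\sum_i\lambda_iV_i\subseteq U.$$
By scaling we may assume $\|z_i\|\le\eta$.

For each $n\ge k$ there is an $i$ with $t(c_n)\ge\eta$ for all $t\in V_i$. Otherwise we could choose a violating point in each $V_i$ and obtain a point of $U$ outside $T_k$. One index $i$ serves for infinitely many $n$. For these $n$ we have $t(z_i)\le\eta\le t(c_n)$ on $V_i$, and $t(z_i)\le0\le t(c_n)$ on $T\setminus V_i$. Thus $z_i\le c_n$ infinitely often, and so $z_i\le0$. This contradicts $t_i(z_i)>0$. □

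In the opposite direction, a basic sequence in a cone becomes inf-null when the cone is suitably reduced.

**Proposition 5.5.** *Let $(u,c_1,c_2,\dots)$ be a basic sequence in $Y$ with $\inf_n\|c_n\|>0$. For $R>0$, let $\Lambda_R$ be the set of all $t\in Y^*$ such that*
$$\|t\|\le R,\qquad t(u)=1,\qquad t(c_n)\ge0\text{ for all }n,\qquad t(c_n)=0\text{ for all large }n.$$
*Put $C_R:=\{y\in Y\mid t(y)\ge0\text{ for all }t\in\Lambda_R\}$.*

*(i) For large $R$, the set $C_R$ is an ordering cone with $u\in\operatorname{int}C_R$, and $(c_n)$ is inf-null with respect to $C_R$.*

*(ii) If $C$ is an ordering cone containing $u+B_Y$ and all $c_n$, then $C_R\subseteq C$ for large $R$.*

*Proof.* Let $Z$ be the closed span of the basic sequence. Extend its coordinate functionals $u^*,c_n^*$ to $Y$ without changing their norms, which are uniformly bounded.

(i) The closed convex cone $C_R$ contains all $c_n$ and the ball $u+R^{-1}B_Y$. For large $R$, the set $\Lambda_R$ contains $u^*$, all $u^*+c_n^*$, and all $u^*+s$ where $s\in B_{Y^*}$ vanishes on $Z$. These functionals separate the points of $Y$, so $C_R$ is pointed. If $c_n-z\in C_R$ for infinitely many $n$, then $t(z)\le0$ for every $t\in\Lambda_R$. Hence $-z\in C_R$.

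(ii) Let $\pi_k$ be the basis projection of $Z$ onto the span of $u,c_1,\dots,c_k$, and let $K:=\sup_k\|\pi_k\|$. Define $T$ for the cone $C$ with $e=u$, and fix $t\in T$. Extend $t\circ(I-\pi_k)$ from $Z$ to a functional $s_k\in Y^*$ with $\|s_k\|\le1+K$. Let $s$ be a weak\* cluster point of $(s_k)$. It vanishes on $Z$.

The functionals $t-s_k+s$ agree with $t\circ\pi_k$ on $Z$, and so they belong to $\Lambda_R$ if $R\ge3+2K$. They have $t$ as a weak\* cluster point. Thus every $t\in T$ is nonnegative on $C_R$, which means $C_R\subseteq C$. □

**Theorem 5.6.** *For an ordering cone $C$ in $Y$ the following are equivalent.*

*(i) $Y$ is reflexive and $C$ has a bounded base.*

*(ii) Every ordering cone contained in $C$ has the density property.*

*Proof.* Assume (i), with $\beta\ge\|\cdot\|$ on $C$. If an ordering cone contained in $C$ fails the density property, then Theorem 5.2 and rescaling give a sequence of unit vectors that is inf-null for this cone. A subsequence converges weakly, and its limit is $0$ by Proposition 5.4. This is impossible, since $\beta\ge1$ along the sequence.

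Assume (ii), and let $S$ be the set of unit vectors in $C$. Suppose that $S$ contains a basic sequence $(c_n)$. The closed spans of its tails intersect in $\{0\}$, so after omitting finitely many terms, $(e,c_1,c_2,\dots)$ is basic. Proposition 5.5 and Theorem 5.2 then contradict (ii).

We now use the Kadec–Pełczyński criterion [1, Theorem 1.5.6]: if a bounded set is bounded away from $0$ and contains no basic sequence, then its weak closure is weakly compact and omits $0$. Let $Q\subseteq C\setminus\{0\}$ be the weak closure of $S$. The weakly compact set $[0,1]Q$ contains $C\cap B_Y$ and hence a ball. Thus $Y$ is reflexive.

Finitely many of the sets $\{y\mid t(y)>0\}$, $t\in T$, cover $Q$. The sum of the corresponding functionals has a positive minimum on $Q$. Hence $C$ has a bounded base. □

An *ice cream cone* in $Y=\mathbb R\times H$, where $H$ is a closed hyperplane of $Y$, is a cone $\{(s,h)\mid s\ge p(h)\}$ with $p$ an equivalent norm on $H$. It is an ordering cone with a bounded base.

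**Proposition 5.7.** *The ice cream cone of $p$ fails the density property if and only if there are $u_n\in H$ with $p(u_n)\le1$ and*
$$\lim_{n\to\infty}p(h+u_n)=p(h)+1\qquad\text{for all }h\in H.\tag{9}$$

*Proof.* Assume (9). If $(s,h)\le(1,u_n)$ infinitely often, then $1-s\ge p(h)+1$, so $(s,h)\le0$. Thus $(1,u_n)$ is inf-null, and Theorem 5.2 applies.

Conversely, if the density property fails, Theorem 5.2 and rescaling give an inf-null sequence of the form $(1,u_n)$. If (9) fails, there are $h$ and $\varepsilon>0$ with $p(h+u_n)\le p(h)+1-\varepsilon$ for infinitely many $n$. For these $n$, the vector $z=(\varepsilon-p(h),-h)$ satisfies $z\le(1,u_n)$. But $z\not\le0$, a contradiction. □

Sequences satisfying (9) were studied by Kadets, Shepelska and Werner. A Banach space has an equivalent norm admitting such a sequence if and only if it contains an isomorphic copy of $\ell_1$ [10, Theorem 4.3 and the remark preceding it].

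**Theorem 5.8.** *Let $Y$ be a Banach space.*

*(i) All ordering cones in $Y$ have the density property if and only if $Y$ is finite-dimensional.*

*(ii) All ordering cones with a bounded base have it if and only if $Y$ is reflexive.*

*(iii) All ice cream cones have it if and only if $Y$ contains no isomorphic copy of $\ell_1$.*

*Proof.* (i) In finite dimensions use Proposition 2.2 (iii) and Theorem 4.1. An infinite-dimensional space contains a normalized basic sequence, and Proposition 5.5 (i) and Theorem 5.2 apply.

(ii) Every Banach space has an ordering cone with a bounded base, namely $\{y\mid\beta(y)\ge\|y\|\}$ with $\|\beta\|=2$. The statement now follows from Theorem 5.6.

(iii) This follows from Proposition 5.7 and [10], because $Y$ contains $\ell_1$ if and only if its closed hyperplanes do. □

In nonreflexive spaces, density cannot be restored by assuming convexity or by passing to the weak topology.

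**Theorem 5.9.** *In every nonreflexive Banach space there is an ordering cone with a bounded base that admits a Weierstrass problem with the following properties. The set $A$ is convex and metrizable, $f$ is affine and bounded, and every value is minimal. Some nowhere dense mild solution has as its image the intersection of $f[A]$ with a closed hyperplane.*

*Proof.* Start with $C=\{y\mid\beta(y)\ge\|y\|\}$, where $\|\beta\|=2$. Since $Y$ is not reflexive, the proof of Theorem 5.6 provides a basic sequence $(e,c_1,c_2,\dots)$ in $C$. Rescale so that $\beta(c_n)=1$; then $1/2\le\|c_n\|\le1$. Order $Y$ by the cone $C_R\subseteq C$ of Proposition 5.5, with $u=e$ and $R$ so large that all $e^*+c_n^*$ belong to $\Lambda_R$.

Let $A=\{x\in[0,1]^{\mathbb N}\mid\sum_nx_n\le1\}$ with the product topology, and put
$$\lambda(x)=\sum_{n\ge1}2^{-n}x_n,\qquad f(x)=\lambda(x)e-\sum_{n\ge1}x_nc_n.$$
For every $t\in\Lambda_R$ the function $t\circ f$ is continuous. Hence $f$ is level closed.

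Let $f(x)\le f(x')$ and $h=x'-x$. Applying $e^*+c_n^*$ gives $\lambda(h)-h_n\ge0$ for all $n$. Since $\sum_n2^{-n}(\lambda(h)-h_n)=0$, the summable sequence $h$ is constant, and so $h=0$. Thus every value is minimal.

Let $\hat X=\{x\in A\mid\sum_nx_n=1\}$. Adding $1-\sum_kx_k$ to the $n$-th coordinate of $x\in A$ gives a point $x'\in\hat X$ with $f(x')\le f(x)+2^{-n}e$. Hence $\hat X$ is a mild solution.

The functional $\psi=\beta(e)e^*-\beta$ satisfies $\psi(f(x))=\sum_nx_n$. Therefore $f[\hat X]=f[A]\cap\{\psi=1\}$. This set is closed in $f[A]$, and it is nowhere dense there because $f(sx)\to f(x)$ as $s\uparrow1$. □

## 6 Smallest mild solutions

Density says that all mild solutions give the decision maker the same values, up to closure. When this fails, they may still have a sufficient part in common.

**Definition 6.1.** A mild solution $\hat X_0$ is *smallest* if $f[\hat X_0]\subseteq\operatorname{cl}f[\hat X]$ for every mild solution $\hat X$.

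Example 2.3 has no smallest mild solution. The following existence result is proved by a category argument of Namioka's type [12].

**Theorem 6.2.** *Every Weierstrass problem has a smallest mild solution if the space $Y$ and the ordering cone $C$ satisfy one of the following conditions.*

*(i) $Y$ is reflexive.*

*(ii) $Y$ is separable and $C$ is normal.*

*(iii) $C$ has a bounded base.*

*Proof.* Equip $M:=\operatorname{Min}f[A]$ with the topology $\tau$ generated by the sets $U_w:=M\cap(w-\operatorname{int}C)$. The sets $U_{y+e/n}$ form a neighborhood base at $y$. By (1) and Proposition 2.2 (i), a set $\hat X$ is a mild solution if and only if $f[\hat X]$ is a $\tau$-dense subset of $M$. By Proposition 2.5, if $y_n\to y$ in $\tau$, then
$$y+\varepsilon_ne-y_n\ \text{ is inf-null for suitable }\ 0\le\varepsilon_n\to0.\tag{10}$$

We first show that $(M,\tau)$ is a Baire space. Let $G_1,G_2,\dots$ be dense and open, and let $U_{w_0}\ne\emptyset$. Choose inductively $y_k\in U_{w_{k-1}}\cap G_k$ and $\delta_k>0$ with
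$$y_k+2\delta_ke\le w_{k-1},\qquad U_{y_k+2\delta_ke}\subseteq G_k,$$
and put $w_k=y_k+\delta_ke$. The level sets $\{f\le w_k\}$ are nonempty, closed and decreasing. By compactness and Proposition 2.2 (i), some $y\in M$ lies below all $w_k$. This point belongs to $U_{w_0}$ and to every $G_k$.

Next we claim that every nonempty $\tau$-open set $U$ has nonempty $\tau$-open subsets of arbitrarily small norm diameter.

In case (i), it follows from (10) and Proposition 5.4 that bounded $\tau$-convergent sequences converge weakly to the same limit. Hence the sets $M\cap kB_Y$ are $\tau$-closed. By the Baire property, $U$ contains a nonempty bounded $\tau$-open set $U'$. On $U'$ the identity is continuous from $\tau$ to the weak topology. Every nonempty bounded subset of a reflexive space has nonempty relatively weakly open subsets of arbitrarily small diameter [7]. The claim follows.

In case (ii), each set $M\cap[v,w]$ is $\tau$-closed. Indeed, let $v\le y_n\le w$ and $y_n\to y$ in $\tau$. Then $v\le y+\varepsilon_ne$ gives $v\le y$. Moreover, $y-w$ is a lower bound of the sequence in (10), so $y\le w$. For each $\delta>0$, countably many intervals $[v-\delta e,v+\delta e]$ cover $Y$. By normality their diameter tends to $0$ with $\delta$. The Baire property gives the claim.

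In case (iii), suppose that the claim fails for $U$. Then there are $\delta>0$ and points $y_k\in U$ with
$$y_{k+1}\le y_k+2^{-k}e,\qquad\|y_{k+1}-y_k\|\ge\delta.$$
The sequence $w_k=y_k+2^{1-k}e$ is decreasing, and by compactness some $f(x)$ lies below all its terms. Hence
$$\sum_k\|w_k-w_{k+1}\|\le\beta\big(w_1-f(x)\big)<\infty,$$
which contradicts $\|y_{k+1}-y_k\|\ge\delta$.

Now let $G_k$ be the union of all $\tau$-open sets of diameter less than $1/k$. By the claim and the Baire property, $G=\bigcap_kG_k$ is $\tau$-dense. Every $\tau$-dense set contains $G$ in its norm closure. Thus $f^{-1}(G)$ is a smallest mild solution. □

## 7 Final Remarks

In [9] the Weierstrass assumptions enter the density theorem only as a sufficient condition for a closed upper image. In Banach spaces the two hypotheses have different consequences. Closedness alone guarantees density for no ordering cone in infinite dimensions, whereas the Weierstrass assumptions guarantee it exactly when inf-null sequences converge in norm. In both settings, once density fails at all, it fails with a nowhere dense mild solution.

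Two questions are not settled here. We have not treated cones with empty interior, for which (1) is unavailable. Also, the conditions in Theorem 6.2 are only shown to be sufficient. They cover $C[0,1]$ with its natural order, and Example 2.3 shows that the conclusion fails for $\ell_\infty$.
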